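# How many censored observations are needed to match the oracle in conditional hazard estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle can estimate a conditional hazard rate efficiently from uncensored observations alone. We determine how close a statistician can come to this. In a cohort of size $n$, all observed times and the predictors of uncensored subjects are recorded. The predictors of at most $m\to\infty$ censored subjects may be requested, by any sequential rule. Over local anisotropic Sobolev classes around a smooth positive anchor, the oracle's mean integrated squared error (MISE) is asymptotically attainable if and only if $m$ grows faster than an explicit power of $n$, with exponent below one. The exponent depends, predictor by predictor, on the larger of the smoothness of the hazard and that of the nuisance distribution. When the nuisance is the rougher of the two in every predictor, we find the minimax MISE over all sampling rules and estimators with its exact constant. A single procedure attains all these bounds. It needs only known upper and lower bounds for the anchor's hazard and at-risk functions.

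**Keywords:** Adaptation; case-cohort design; missing predictors; nuisance function; sharp minimax

## 1. Introduction

Let $T$ be a lifetime, $C$ a censoring time and $X$ a vector of $\tau$ continuous predictors. Set $V:=\min(T,C)$ and $\Delta:=I(T\le C)$. If $T$ and $C$ are independent given $X$, the uncensored pairs $(V,X)$ have subdensity

$$f(t,x)=h(t|x)\,p(t,x),\qquad p(t,x):=f^X(x)\,\mathbb P(V\ge t\mid X=x), \tag{1.1}$$

where $h$ is the conditional hazard rate of $T$ and $f^X$ is the design density.

Efromovich (2024) calls $p$ the natural nuisance function and, for $\tau=1$, finds the sharp minimax MISE for estimating $h$. Two of his conclusions motivate this paper. First, an oracle who knows $p$ needs no censored observations. Second, a statistician can match the oracle under a smoothness assumption on $p$ that is unrelated to the smoothness of $h$. His data-driven estimator, however, estimates $p$ from the entire sample, and he lists missing predictors among the open problems. We ask how far the two conclusions can hold together: how many of the censored observations can the statistician do without?

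The question arises whenever predictors are costly. The case-cohort design of Prentice (1986) and the nested case-control design measure them for all failures and for some of the censored subjects. For the Cox model, Nan, Emond and Wellner (2004) compute the information lost by case-cohort sampling, Tao, Zeng and Lin (2020) study optimal two-phase designs, and Keret and Gorfine (2023) optimize the subsampling of censored subjects. The targets there are regression coefficients. For the nonparametric hazard with all predictors observed, optimal rates are obtained by Comte, Gaïffas and Guilloux (2011), Efromovich (2024), and Aurouet and Patilea (2025). We know of no minimax theory for the nonparametric conditional hazard when only a vanishing fraction of the censored subjects is completely observed.

Here is our answer, for the local classes defined in Section 2. Let $h$ have $\alpha_0$ derivatives in time and $\alpha_i$ derivatives in $x_i$. Let the distribution of $(C,X)$ have $\beta_i$ derivatives in $x_i$. Set

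$$\gamma_0:=\sum_{i=0}^\tau\frac1{\alpha_i},\qquad \gamma_1:=\sum_{i=1}^\tau\frac1{\alpha_i},\qquad \gamma_*:=\sum_{i=1}^\tau\frac1{\max(\alpha_i,\beta_i)}. \tag{1.2}$$

With the predictors of $m$ censored subjects, the oracle can be matched if and only if

$$m/m_n^*\to\infty,\qquad m_n^*:=n^{(2+\gamma_*)/(2+\gamma_0)}. \tag{1.3}$$

For instance, $\tau=1$, $\alpha_0=\alpha_1=2$ and $\beta_1\le2$ give $m_n^*=n^{5/6}$. Thus the predictors of almost all censored subjects are dispensable. But the number that must be kept depends on the smoothness of the nuisance relative to that of the hazard.

The content of the paper is as follows. Section 2 presents the sharp lower bound and a procedure that attains it. Section 3 treats nuisance distributions of arbitrary smoothness. Proofs are in Section 4, examples in Section 5, and open problems in Section 6.

Throughout, $m=m_n\le n$, $m\to\infty$ and $q:=\lceil\ln m\rceil$. Generic positive constants are denoted by $w$, the $L_2$-norm by $\|\cdot\|$, and the unit mass at $z$ by $\delta_z$. We write $\partial_0:=\partial/\partial t$ and $\partial_i:=\partial/\partial x_i$.

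## 2. Sharp minimax estimation with a budget for censored subjects

Let $X\in[0,1]^\tau$. Follow-up ends at time 1, so $C\le1$, and $h$ is estimated on $R:=[0,1]^{1+\tau}$.

A *procedure with budget $m$* first sees $(V_l,\Delta_l,\Delta_lX_l)$, $l=1,\dots,n$, for independent subjects. It then requests, one at a time, the predictors of at most $m$ censored subjects. Each choice, and the decision to stop, may depend on everything seen so far and on independent randomization. Finally it returns an estimate $\hat h$.

**Assumption 1.** *$T$ and $C$ are conditionally independent given $X$.*

The model is then the pair $(h,G)$, where $G$ is the distribution of $(C,X)$. Put
$$H(t|x):=\int_0^th(t'|x)dt',\qquad S:=e^{-H},\qquad g(t,x):=f^X(x)\mathbb P(C\ge t\mid X=x).$$
Then $p=gS$, and the censored pairs $(V,X)$ have subdistribution $S\,dG$.

We use a local minimax approach with an anchor $(h_0,G_0)$. Its characteristics are denoted by $S_0,g_0,p_0,f_0$ and $\mathbb E_0$. The measure $\mu$ below is either $\delta_1$ (deterministic censoring) or $\delta_1$ plus Lebesgue measure on $[0,1)$ (random censoring).

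**Assumption 2.** *The anchor hazard $h_0$ is infinitely differentiable on $R$, and $G_0(dv,dx)=\psi_0(v,x)\mu(dv)dx$. The function $\psi_0(1,\cdot)$ is positive and infinitely differentiable on $[0,1]^\tau$. Under random censoring, the restriction of $\psi_0$ to $v<1$ extends to a positive, infinitely differentiable function on $R$. For a known constant $B$, both $h_0$ and $p_0$ take values in $(1/B,B)$.*

Fix integers $\alpha_i\ge1$ and $\beta_i\ge0$, a number $Q>0$, and radii $\rho_n\to0$ with $\rho_n\ge1/\ln m$. Let $\mathcal F_n$ be the class of pairs $(h,G)$ with $h=h_0+u$ and $dG=(1+r)dG_0$ such that

$$\sum_{i=0}^\tau\|\partial_i^{\alpha_i}u\|^2\le Q,\qquad \max(\|u\|_\infty,\|r\|_\infty)\le\rho_n,\qquad \|\partial_i^kr\|_\infty\le1\quad(1\le i\le\tau,\ 1\le k\le\beta_i). \tag{2.1}$$

Define $\mathcal R_n(m):=\inf\sup_{\mathcal F_n}\mathbb E\|\hat h-h\|^2$. The infimum is over all procedures with budget $m$, and they may use the anchor and the class. Let $\mathcal R_n^*$ be the corresponding risk of the oracle who sees all predictors and knows that $G=G_0$. Clearly $\mathcal R_n(m)\ge\mathcal R_n^*$.

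**Remark 1 (The class).** Unlike the local cosine ellipsoid of Efromovich (2024), the class (2.1) imposes neither boundary conditions nor the restriction $\int_0^1u\,dt=0$. It also lets the nuisance vary. If all $\beta_i=0$, the function $p$ need not be continuous.

The risk involves two coefficients of difficulty,

$$d_0:=\int_R\frac{h_0}{p_0},\qquad d_1:=\Big[\mathbb E_0\{(1-\Delta)\kappa^{1/2}(V)\}\Big]^2, \tag{2.2}$$

where

$$\kappa(v):=\mathbb E_0\Big\{\int_0^v\frac{h_0^2(t|X)}{p_0^2(t,X)}dt\ \Big|\ V=v,\ \Delta=0\Big\}.$$

For $\nu=0,1$ set

$$\Omega_\nu:=\int_{[0,\infty)^{1+\tau-\nu}}\Big(1-\Big[\sum_{i=\nu}^\tau(\pi y_i)^{2\alpha_i}\Big]^{1/2}\Big)_+^2dy
=\frac{2\prod_{i=\nu}^\tau\pi^{-1}\Gamma(1+1/(2\alpha_i))}{(\gamma_\nu+1)(\gamma_\nu+2)\Gamma(1+\gamma_\nu/2)},$$

and define

$$M_n(m):=\min_{\lambda>0}\Big\{\frac Q{\lambda^2}+\frac{\Omega_0d_0\lambda^{\gamma_0}}n+\frac{\Omega_1d_1\lambda^{\gamma_1}}m\Big\}. \tag{2.3}$$

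Without its last term, the minimum equals

$$M_n^*:=(1+\gamma_0/2)(2Q/\gamma_0)^{\gamma_0/(2+\gamma_0)}(\Omega_0d_0/n)^{2/(2+\gamma_0)}.$$

For $\tau=1$ this is Efromovich's sharp bound on the unit square.

**Theorem 1 (Sharp lower bound).** *Let Assumptions 1 and 2 hold. Then $\mathcal R_n^*\ge M_n^*(1+o(1))$. If $\beta_i<\alpha_i$ for $i=1,\dots,\tau$, then*

$$\mathcal R_n(m)\ge M_n(m)(1+o(1)).$$

The two variance terms in (2.3) have different dimensions. A failure is a point of $R$ and has to be smoothed in all $1+\tau$ variables. A censored subject contributes the segment $[0,V]\times\{X\}$, which is already square integrable in time and has to be smoothed only in $x$. This is why $m=o(n)$ can suffice.

We now describe the procedure. It is defined for all large $n$ and uses only $n$, $m$ and $B$.

**Pilot sample.** Observe the first $n_1:=\lfloor m/q\rfloor$ subjects completely. Divide $R$ into cubes of side $1/q$. On a cube $E$ set

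$$\tilde f:=\frac1{n_1|E|}\sum_{l\le n_1}\Delta_lI((V_l,X_l)\in E),\qquad \tilde p:=\frac1{n_1|E|}\sum_{l\le n_1}\int_0^{V_l}I((t,X_l)\in E)dt,$$

and truncate $\tilde p$ to $[1/B,B]$.

Divide $[0,1]$ into the stratum $\{1\}$ and $q$ equal subintervals of $[0,1)$. On each stratum, let $\tilde\kappa$ be the average of $\int_0^{V_l}(\tilde f/\tilde p^2)^2(t,X_l)dt$ over the pilot subjects censored there. Use $0/0:=0$ and truncate $\tilde\kappa$ to $[1/q,B^4]$. Put $\tilde s:=n_1^{-1}\sum_{l\le n_1}(1-\Delta_l)\tilde\kappa^{1/2}(V_l)$.

**Sampling rule.** Request the predictor of each remaining censored subject independently, with probability

$$\varrho(V_l):=\min\Big\{1,\ \frac{(1-2/q)\,m\,\tilde\kappa^{1/2}(V_l)}{n(\tilde s+1/q)}\Big\}. \tag{2.4}$$

If this would exceed the budget, stop and return $\hat h=0$. Otherwise set $U_l:=1$ for an uncensored subject, $U_l:=1/\varrho(V_l)$ for a requested one, and $U_l:=0$ for the rest. Define measures on $R$ by

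$$N_l:=\Delta_l\delta_{(V_l,X_l)},\qquad \int F\,dZ_l:=U_l\int_0^{V_l}F(t,X_l)dt.$$

Their expectations have densities $hp$ and $p$.

**Candidate estimates.** A candidate is indexed by the following trial values:

- integers $1\le\alpha_i\le q$, $0\le\beta_i\le q$ and $2\le K\le q$;
- two powers $\lambda,\lambda'\in[1,m]$ of $1+1/q$.

Let $\Pi_i[\alpha,\lambda]$ be the orthogonal projection, in the $i$th variable, onto piecewise polynomials of degree at most $\alpha$ on $\lceil\lambda^{1/\alpha}\rceil$ equal intervals. It acts on measures through its kernel. Let $\varphi_{\mathbf k}$ be the tensor-product cosine basis on $R$. Put $a_{\mathbf k}^2:=\sum_{i=0}^\tau(\pi k_i)^{2\alpha_i}$. Set $\ell_{\mathbf k}:=1$ if $a_{\mathbf k}\le\lambda^{1/2}$, and $\ell_{\mathbf k}:=(1-a_{\mathbf k}/\lambda)_+$ otherwise.

Let $R_K$ be the set of points of $R$ within distance $e^{-K}$ of its boundary. Fix a smooth function $\chi=\chi_K$ with values in $[0,1]$, compactly supported in the interior of $R$ and equal to 1 outside $R_K$. The smoother is

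$$\mathcal KY:=\sum_{\mathbf k}\ell_{\mathbf k}\varphi_{\mathbf k}\int\chi\varphi_{\mathbf k}\,dY+\Big(\prod_{i=0}^\tau\Pi_i[\alpha_i,K\lambda]\Big)\big((1-\chi)Y\big).$$

Also put
$$\mathcal A:=\{i\ge1:\beta_i>\alpha_i\},\qquad \Pi^g:=\prod_{i\in\mathcal A}\Pi_i[\beta_i,\lambda'],\qquad \Pi^H:=\prod_{i=1}^\tau\Pi_i[\alpha_i,\lambda'].$$
An empty product is the identity.

Reserve $\lfloor n/q\rfloor$ non-pilot subjects for validation. From the others form groups $j=1,\dots,q$ of sizes $\lfloor n/(Kj(j+1))\rfloor$, and let group 0 contain the rest. Start with $\tilde h=\tilde H=0$ and process the groups in the order $q,q-1,\dots,0$. With $\bar N$ and $\bar Z$ denoting averages over the current group, form

$$Y:=\tilde h+\tilde p^{-1}\big[\bar N-\tilde h\,e^{-\tilde H}\,\Pi^g(e^{\tilde H}\bar Z)\big]. \tag{2.5}$$

Replace $\tilde h$ by $\mathcal KY$ and $\tilde H(t|\cdot)$ by $\Pi^HY([0,t],\cdot)$, truncating both to $[0,B]$. The last $\tilde h$ is the candidate.

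**Selection.** Let $\hat h$ be a candidate $F$ that minimizes $\int(F^2/\tilde p)\,d\bar Z-2\int(F/\tilde p)\,d\bar N$, where the averages are over the validation group.

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold. For every class (2.1), the procedure above satisfies*

$$\sup_{\mathcal F_n}\mathbb E\|\hat h-h\|^2\le M_n(m)(1+o(1)).$$

*Consequently $\mathcal R_n^*\sim M_n^*$. If $\beta_i<\alpha_i$ for all $i\ge1$, then $\mathcal R_n(m)\sim M_n(m)$.*

The case $m=n$ gives the sharp local constant for any number of continuous predictors, without differentiability of the nuisance perturbation $r$. For $\tau>1$, Efromovich (2024) obtains the rate, over a global class, assuming $\tau$ derivatives of $p$ in each predictor.

The ingredients of the procedure have well-known origins. The weights $\ell_{\mathbf k}$ are those of Pinsker (1980), and (2.4) is a Neyman allocation. The correction (2.5) follows the augmented weighting idea of Robins, Rotnitzky and Zhao (1994). The selection criterion is a weighted version of the contrast of Comte, Gaïffas and Guilloux (2011).

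## 3. Estimation with a smooth nuisance distribution

The function $p=gS$ contains the factor $S$, so smoothness of $g$ does not make $p$ smooth. This is why (2.5) divides by the current estimate of $S$, smooths, and multiplies back. The next theorem shows that this uses the smoothness of $g$ optimally.

**Theorem 3 (Threshold for matching the oracle).** *Let Assumptions 1 and 2 hold, and let $\beta_1,\dots,\beta_\tau$ be arbitrary nonnegative integers. Then*

$$\mathcal R_n(m)\asymp n^{-2/(2+\gamma_0)}+m^{-2/(2+\gamma_*)}. \tag{3.1}$$

*Moreover, $\mathcal R_n(m)/\mathcal R_n^*\to1$ if and only if $m/m_n^*\to\infty$. The procedure of Section 2 attains the rate (3.1), and it attains the risk $M_n^*(1+o(1))$ whenever $m/m_n^*\to\infty$.*

**Remark 2.** Smoothness of the nuisance in $x_i$ does not affect the threshold until $\beta_i$ exceeds $\alpha_i$. Beyond that point every additional derivative lowers it. The comparison is made separately for each predictor, so the hazard may supply the smoothness in some predictors and the nuisance in the others.

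## 4. Proofs

### 4.1. Lower bounds

We begin with the heuristic. The prior has two independent parts. The first perturbs the density $f$ of the failures and produces the oracle's bound. The second moves the predictors of censored subjects while preserving $f$ and the distribution of the censored times. It changes $p$, and hence $h=f/p$, but essentially it can be detected only by spending the budget. Its variances are chosen so that requests at all censoring times are equally valuable. Sequential selection then gains nothing.

Localization on cells is standard in Pinsker-type bounds; see Golubev and Nussbaum (1990). Step 5 below is the integration by parts behind the van Trees inequality; see Gill and Levit (1995).

Put $\bar\alpha_i:=\max(\alpha_i,\beta_i)$, and let $\Omega_*$ be $\Omega_1$ computed with the $\bar\alpha_i$. For a constant $\varsigma\in[0,1]$ and a sequence $\lambda$ with $\lambda/q\to\infty$, set

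$$A_0:=\Omega_0d_0\lambda^{\gamma_0}/n,\qquad A_1:=\Omega_*d_1(\varsigma\lambda)^{\gamma_*}/m.$$

**Proposition 1.** *Let $\epsilon_0,\epsilon_1\in(0,1)$. There is $w^*>0$, not depending on $\epsilon_0$, $\varsigma$ or $\lambda$, with the following property. Suppose that*

$$\limsup\ \lambda^2\big[(1+\epsilon_0)\gamma_0A_0+(1+\epsilon_1)\gamma_*\varsigma^2A_1\big]<2Q, \tag{4.1}$$

*and that either $\beta_i<\alpha_i$ for all $i\ge1$, or $(\varsigma\lambda)^2A_1\le w^*$. Then*

$$\mathcal R_n(m)\ge(1-\epsilon_0)(1+\gamma_0/2)A_0+(1-\epsilon_1)(1+\gamma_*/2)A_1-o(\lambda^{-2}). \tag{4.2}$$

*If $\varsigma=0$, the same bound holds for $\mathcal R_n^*$.*

**Proof. Step 1: the prior.** For integers $\alpha,L\ge1$ there are orthonormal functions $\phi_{\alpha1},\dots,\phi_{\alpha L}\in C_c^\infty(0,1)$ with zero integrals and

$$\|\phi_{\alpha k}^{(\alpha)}\|\le[\pi(k+\alpha+2)]^\alpha.$$

Indeed, the closure of the zero-mean test functions has codimension $\alpha+1$ in the periodic Sobolev space of order $\alpha$. By the min-max principle, the $k$th eigenvalue of the form $\|\phi^{(\alpha)}\|^2$ on this closure is at most $[\pi(k+\alpha+1)]^{2\alpha}$. Approximate the first $L$ eigenfunctions by zero-mean test functions and orthonormalize.

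*Family 0.* Fix $L$ and cut the $i$th side of $R$ into $\lfloor\lambda^{1/\alpha_i}/L\rfloor$ equal parts. In each cell take the rescaled, $L_2$-normalized copies of those products $\prod_i\phi_{\alpha_ik_i}$ for which

$$b^2:=\sum_i[\pi(k_i+\alpha_i+2)/L]^{2\alpha_i}<1.$$

Denote these functions by $\phi_a$, $a\in\mathcal I_0$. Let $b_a$ be the corresponding value of $b$ and $z_a$ the center of the cell. Then $\sum_i\|\partial_i^{\alpha_i}\phi_a\|^2\le\lambda^2b_a^2$. Put

$$e_a:=f_0(z_a)/n,\qquad D_a:=p_0^{-2}(z_a).$$

*Family 1*, which is empty if $\varsigma=0$. Let $c_0:=S_0\psi_0$ be the anchor's censored subdensity. Put $\bar c_0(v):=\int c_0(v,x)dx$ and $\xi(x|v):=c_0(v,x)/\bar c_0(v)$.

Take the stratum $\{1\}$ and, under random censoring, a fixed partition of $[0,1)$ into equal intervals. Call these strata $I_j$. For the stratum $\{1\}$ let $\omega_j$ be its indicator. For the others let $\omega_j$ be a nonzero test function supported in the interior of $I_j$, with values in $[0,1]$. Define

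$$W_j(t):=\int_{[t,1]}\omega_j\bar c_0\,d\mu,\qquad \xi_j(x):=\inf_{v\in I_j}\xi(x|v),\qquad \Lambda_j:=\int_R(h_0W_j/p_0)^2\xi_j,$$

$$d':=\Big(\sum_j\Lambda_j^{1/2}\Big)^2,\qquad m_j:=m(\Lambda_j/d')^{1/2}.$$

The function $W_j$ equals $W_j(0)$ to the left of $I_j$ and vanishes to its right. Hence, as the partition is refined, $\Lambda_j/W_j^2(0)-\kappa(v)\to0$ uniformly in $j$ and $v\in I_j$. So $d'$ is arbitrarily close to $d_1$ if the partition is fine and the $\omega_j$ are close to indicators.

Repeat the construction of family 0 on $[0,1]^\tau$, using $\bar\alpha_i$, $\varsigma\lambda$ and a separate $L$. An index $a\in\mathcal I_1$ consists of one resulting function $\phi_a(x)$ and one stratum $j=j(a)$. With $x_a$ the center of the cell, put

$$e_a:=\xi_j(x_a)/m_j,\qquad D_a:=\int_0^1(h_0W_j/p_0)^2(t,x_a)dt.$$

The parameters $\vartheta_a$, $a\in\mathcal I_0\cup\mathcal I_1$, are independent. Each is $[e_a(1-b_a)/b_a]^{1/2}$ times a variable with a symmetric, compactly supported $C^1$ density, unit variance and Fisher information $1+\epsilon'$. This density is fixed within a family, and $\epsilon'>0$ can be made arbitrarily small.

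We need three sums. Let $b(y):=[\sum_i(\pi y_i)^{2\alpha_i}]^{1/2}$, and let $(\Omega,\gamma)$ be the constants for the exponents in use. The volume of $\{b\le s\}$ is proportional to $s^\gamma$. Therefore the integrals of $1-b$ and $b(1-b)$ over $\{b<1\}$ are $\Omega(1+\gamma/2)$ and $\Omega\gamma/2$. Riemann approximation, first over cells and then over the indices $k_i$, gives

$$\sum_{\mathcal I_0}D_ae_a(1-b_a)\approx(1+\gamma_0/2)A_0,\qquad \sum_{\mathcal I_0}D_ae_ab_a(1-b_a)\approx\gamma_0A_0/2. \tag{4.3}$$

The same relations hold for $\mathcal I_1$ with $(\gamma_*,A_1)$, because $\sum_j\Lambda_j/m_j=d'/m$. Here $\approx$ means that the limit of the ratio can be brought arbitrarily close to 1 by choosing the fixed ingredients of that family alone. In family $\nu$, we choose them and $\epsilon'$ so that these errors are small enough compared with $\epsilon_\nu$.

The contribution of stratum $j$ to such a sum is asymptotically proportional to $\Lambda_j/m_j=d'm_j/m^2$. Hence, uniformly over $m_j'\ge0$ with $\sum_jm_j'\le m$,

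$$\sum_{\mathcal I_1}D_ae_a(1-b_a)^2\,\frac{m'_{j(a)}}{m_{j(a)}}\le(1+o(1))\sum_{\mathcal I_1}D_ae_a(1-b_a)^2. \tag{4.4}$$

**Step 2: the model.** Put $y_0:=\sum_{\mathcal I_0}\vartheta_a\phi_a$ and $y_1:=\sum_{\mathcal I_1}\vartheta_aW_{j(a)}\phi_a$. Using family 1 only, define

$$c_1:=c_0+\bar c_0\sum_{\mathcal I_1}\vartheta_a\omega_{j(a)}\phi_a,\qquad p_1:=p_0+y_1,\qquad S_1:=\exp\Big(-\int_0^t\frac{f_0}{p_1}\Big),\qquad \psi:=\frac{c_1}{S_1}.$$

Let $G(dv,dx):=\psi(v,x)\mu(dv)dx$. Since $p_1(t,x)=\int_t^1f_0+\int_{[t,1]}c_1d\mu$, the functions $g=\int_{[t,1]}\psi\,d\mu$ and $p_1/S_1$ have the same value at $t=1$ and the same derivative in $t$. So $g=p_1/S_1$. The total mass of $G$ is $\int p_1(0,x)dx=1$, because each $\phi_a$ has zero integral.

Now keep $G$ fixed and set

$$J:=\int_0^t\frac{y_0}g,\qquad S:=S_1-J.$$

Then $-g\,\partial_0S=f_0+y_0$. The failure subdensity, censored subdensity and hazard of the resulting model are

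$$f=f_0+y_0,\qquad c=c_1-\psi J,\qquad h=\frac{f_0+y_0}{p_0+y_1-gJ}. \tag{4.5}$$

The bounds of the next step show that, for large $n$, all these densities and $S$ are bounded away from zero.

**Step 3: the prior concentrates on $\mathcal F_n$.** Consider the norm

$$|F|_\lambda:=\max_{0\le i\le\tau}\ \max_{0\le k\le\alpha_i}\lambda^{-k/\alpha_i}\|\partial_i^kF\|_\infty.$$

It is submultiplicative up to a constant, and $F\mapsto\int_0^tF$ is bounded in it. Reciprocals and exponentials can therefore be expanded in power series.

Each cell carries a bounded number of parameters. So $|y_\nu|_\lambda\le wA_\nu^{1/2}=O(1/\lambda)$ by (4.1), and consequently $|g-g_0|_\lambda=O(1/\lambda)$. The function $y_0$ has zero time integral over each cell, so $\bar y:=\int_0^ty_0$ satisfies $|\bar y|_\lambda=O(\lambda^{-1-1/\alpha_0})$. Integration by parts gives, in this norm,

$$J=\bar y/g_0-\int_0^t\bar y\,\partial_0(1/g_0)+O(\lambda^{-2})=o(1/\lambda).$$

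Thus $h-h_0=(y_0-h_0y_1)/p_0+o(1/\lambda)$ in the same norm. It follows that $\|h-h_0\|_\infty=O(1/\lambda)=o(\rho_n)$, and

$$\sum_i\|\partial_i^{\alpha_i}(h-h_0)\|^2=\mathcal E+o(1),\qquad \mathcal E:=\sum_i\big\|(\partial_i^{\alpha_i}y_0-h_0\partial_i^{\alpha_i}y_1)/p_0\big\|^2.$$

Both statements hold uniformly on the support of the prior.

The derivatives of $y_1$ in $t$, and in any $x_i$ with $\alpha_i<\bar\alpha_i$, contribute $o(1)$ to $\mathcal E$. By independence,

$$\mathbb E\mathcal E\le\lambda^2\sum_{\mathcal I_0}D_ae_ab_a(1-b_a)+(\varsigma\lambda)^2\sum_{\mathcal I_1}D_ae_ab_a(1-b_a)+o(1).$$

So $\limsup\mathbb E\mathcal E<Q$ by (4.1) and (4.3). Changing one parameter changes $\mathcal E$ by at most $w$ times the volume of its cell. The Efron–Stein inequality then gives $\operatorname{Var}\mathcal E\to0$.

The nuisance perturbation $r=c_1S_0/(c_0S_1)-1$ depends on family 1 only. Use the same norm in the variables $x_i$, with $(\bar\alpha_i,\varsigma\lambda)$ in place of $(\alpha_i,\lambda)$. For large $n$ this gives

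$$\|\partial_i^kr\|_\infty\le wA_1^{1/2}(\varsigma\lambda)^{k/\bar\alpha_i},\qquad 0\le k\le\bar\alpha_i,$$

where $w$ does not depend on $\epsilon_0$, $\varsigma$ or $\lambda$. The right side is $o(\rho_n)$ for $k=0$ and $o(1)$ for $k<\bar\alpha_i$. For $k=\bar\alpha_i$ it is at most 1 if $(\varsigma\lambda)^2A_1\le w^*:=w^{-2}$. Hence $(h,G)\in\mathcal F_n$ with prior probability $1-o(1)$.

**Step 4: Fisher information.** A dot with subscript $a$ denotes the derivative in $\vartheta_a$. Put $\bar c(v):=\int c(v,x)dx$. Up to a factor free of the parameters, the likelihood of any procedure is

$$\prod_{\Delta_l=1}f(V_l,X_l)\ \prod_{\Delta_l=0}\bar c(V_l)\ \prod_{l\ \text{requested}}\frac{c(V_l,X_l)}{\bar c(V_l)}.$$

Let $\mathcal L_a$ be its score for $\vartheta_a$. Expectations below include averaging over the prior.

Let $a\in\mathcal I_0$. The support of $\phi_a$ is short in time, so $\int\sup_t\dot J_a^2\,dx=o(1)$ by the Cauchy–Schwarz inequality. The information is at most that of the complete sample. Therefore

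$$\mathbb E\mathcal L_a^2\le n\,\mathbb E\Big\{\int\frac{\phi_a^2}f+\int\frac{(\psi\dot J_a)^2}c\,d\mu\,dx\Big\}=\frac{1+o(1)}{e_a}. \tag{4.6}$$

Let $a\in\mathcal I_1$. Then $\dot f_a=0$, and $|\dot g_a|+|\dot\psi_a|\le w|\phi_a(x)|$. Also $\bar c=\bar c_0-\int\psi J\,dx$. Hence the derivative of $\bar c(v)$ has the form $\langle y_0,F\rangle$, where $|F|\le w|\phi_a(x)|$ and $F$ does not depend on family 0. This derivative is uniformly $o(1)$. By Bessel's inequality its prior second moment is at most $w/n$. So the first two products in the likelihood carry average information $O(1)$.

By (4.5), the score of one requested predictor is

$$\omega_{j(a)}(v)\,\phi_a(x)/\xi(x_a|v)+o(1)(1+|\phi_a(x)|).$$

Given the past, a requested predictor has density $c(v,\cdot)/\bar c(v)$, however the subject was chosen. These scores are therefore martingale differences. Let $m_j'$ be the expected number of requests in stratum $j$, so that $\sum_jm_j'\le m$. Then

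$$\mathbb E\mathcal L_a^2\le\frac{m'_{j(a)}}{m_{j(a)}\,e_a}+o(m). \tag{4.7}$$

The $\omega_j$ have disjoint supports, so we also get

$$\mathbb E\mathcal L_a\mathcal L_{a'}=o(m)\quad\text{if }a,a'\in\mathcal I_1\text{ and }j(a)\ne j(a'). \tag{4.8}$$

**Step 5: the Bayes risk.** For $a\in\mathcal I_0$ put $\zeta_a:=\phi_a/p_0(z_a)$. For $a\in\mathcal I_1$, average $-(h_0W_{j(a)}/p_0)(\cdot,x_a)$ over each time interval of the grid of family 0. Multiply the resulting step function by $\phi_a(x)$ and call the product $\zeta_a$. Differentiation of (4.5) gives, uniformly,

$$\|\dot h_a-\zeta_a\|=o(1),\qquad \|\zeta_a\|^2=D_a+o(1).$$

Two different functions $\zeta_a$ are orthogonal, unless both belong to family 1 and differ only in the stratum.

Let $\mathcal S_a$ be $\mathcal L_a$ plus the score of the prior. Integration by parts in $\vartheta_a$ gives $\mathbb E\{\mathcal S_a(\hat h-h)\}=\mathbb E\dot h_a$. The matrix $\mathbb E\mathcal S_a\mathcal S_{a'}$ equals $\mathbb E\mathcal L_a\mathcal L_{a'}$ plus a diagonal matrix with entries $(1+\epsilon')b_a/[e_a(1-b_a)]$.

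Set $\Psi:=\sum_a(1-b_a)e_a\mathcal S_a\zeta_a$ and use $\|\hat h-h\|^2\ge2\langle\hat h-h,\Psi\rangle-\|\Psi\|^2$. Since $\sum_ae_a=O(\lambda^{-2})$, relations (4.6)–(4.8) give

$$\mathbb E\|\hat h-h\|^2\ge\sum_aD_ae_a\big[2(1-b_a)-\iota_a(1-b_a)^2-(1+\epsilon')b_a(1-b_a)\big]-o(\lambda^{-2}).$$

Here $\iota_a=1$ on $\mathcal I_0$ and $\iota_a=m'_{j(a)}/m_{j(a)}$ on $\mathcal I_1$. By (4.4) we may replace every $\iota_a$ by 1. The bracket becomes $(1-b_a)(1-\epsilon'b_a)$, and (4.3) yields the right side of (4.2). All remainders are uniform over procedures.

Finally, every hazard in the support of the prior lies in an $L_2$-ball of radius $w/\lambda$ around $h_0$. Projecting $\hat h$ onto this ball does not increase the loss at those hazards. After projection, the pairs outside $\mathcal F_n$ contribute $o(\lambda^{-2})$ to the Bayes risk, by Step 3. This proves (4.2). If $\varsigma=0$, then $G=G_0$ and only (4.6) was used, so the bound also applies to the oracle. $\square$

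**Proof of Theorem 1.** Let $\lambda_n$ be the minimizer in (2.3), and let $\lambda_n^*$ be the minimizer that defines $M_n^*$. Their orders are

$$\lambda_n^*\asymp n^{1/(2+\gamma_0)},\qquad \lambda_n\asymp\min(\lambda_n^*,\,m^{1/(2+\gamma_1)}).$$

Suppose that all $\beta_i<\alpha_i$, so that $\gamma_*=\gamma_1$, and take $\varsigma=1$. At $\lambda=\lambda_n$ the first-order condition gives

$$\lambda^2(\gamma_0A_0+\gamma_1A_1)=2Q,\qquad M_n(m)=(1+\gamma_0/2)A_0+(1+\gamma_1/2)A_1.$$

Apply Proposition 1 with $\lambda=(1-\epsilon)\lambda_n$ and $\epsilon_0=\epsilon_1=\epsilon$, and let $\epsilon\to0$. For the oracle, do the same with $\varsigma=0$ and $\lambda_n^*$. $\square$

**Proof of the lower bounds in Theorem 3.** We may argue along subsequences. If $m\ge m_n^*$, the lower bound in (3.1) follows from the oracle's bound. If $m<m_n^*$, apply Proposition 1 with $\varsigma=1$, $\epsilon_0=\epsilon_1=1/2$ and $\lambda$ a small multiple of $m^{1/(2+\gamma_*)}$. In particular, $\mathcal R_n(m)/M_n^*\to\infty$ if $m/m_n^*\to0$.

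Now suppose that $m/m_n^*$ has a finite positive limit. Then so does $(\lambda_n^*)^{2+\gamma_*}/m$. For small $\varsigma>0$ take

$$\epsilon_1=1/2,\qquad \epsilon_0=\varsigma^{1+\gamma_*},\qquad \lambda=(1-\epsilon_0)\lambda_n^*.$$

The left side of (4.1) is at most $2Q(1-\epsilon_0)+w\varsigma^{2+\gamma_*}<2Q$. Also $(\varsigma\lambda)^2A_1\le w\varsigma^{2+\gamma_*}\le w^*$. Proposition 1 gives, for small enough $\varsigma$,

$$\liminf\mathcal R_n(m)/M_n^*\ge(1-\varsigma^{1+\gamma_*})^{1+\gamma_0}+\varsigma^{\gamma_*}/w>1.$$

Together with $\mathcal R_n^*\sim M_n^*$, proved below, this shows that (1.3) is necessary. $\square$

### 4.2. Upper bounds

All bounds below are uniform over $\mathcal F_n$. The integer $K$ is fixed as $n\to\infty$. Constants $w_K$ may depend on $K$, and $\eta_K$ denotes constants that tend to zero as $K\to\infty$.

**The sampling rule.** Consider the pilot averages of the following variables:

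- $\Delta I((V,X)\in E)$ and $\int_0^VI((t,X)\in E)dt$, for each cube $E$;
- $(1-\Delta)I(V\in I')$ and $(1-\Delta)I(V\in I')\int_0^V(h_0/p_0)^2(t,X)dt$, for each pilot stratum $I'$.

By Hoeffding's inequality, with probability $1-o(1/m)$ all of them are within $m^{-1/4}$ of their means. The law of $(V,\Delta,X)$ has density $1+o(1)$ with respect to its law at the anchor. So on this event, uniformly,

$$\tilde p=p_0+o(1),\qquad \tilde f=f_0+o(1),\qquad \tilde\kappa=(1+o(1))\kappa+O(1/q)\quad\mu\text{-a.e.}$$

Moreover $\tilde s\to d_1^{1/2}$, and $\tilde s$ is within $1/q$ of $\mathbb E\{(1-\Delta)\tilde\kappa^{1/2}(V)\}$.

From now on we condition on such a pilot sample. The expected number of further requests is at most $(1-2/q)m$. By Bernstein's inequality the budget is exceeded with probability $o(1/m)$. The loss is bounded, so both exceptional events cost $o(1/m)$. We may therefore ignore the stopping clause and treat the pairs $(N_l,Z_l)$ as independent and identically distributed.

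Define the function $\varpi$ by $\mathbb E\{U^2\int_0^VF(t,X)dt\}=\int_RF\varpi$. With $c$ the censored subdensity,
$$\varpi(t,x)=\int_t^1f(v,x)dv+\int_{[t,1]}\frac{c(v,x)}{\varrho(v)}\mu(dv).$$
Because $\tilde\kappa\ge1/q$, we have $v\le w\kappa(v)\le w\tilde\kappa(v)$ and $\kappa/\tilde\kappa^{1/2}\le\kappa^{1/2}+o(1)$. Since $v^{-1/2}$ is integrable, (2.4) gives

$$\varpi\le wn/m,\qquad \int_R(h_0/p_0)^2\varpi\le w+(d_1+o(1))\,n/m. \tag{4.9}$$

**The smoother.** We use the elementary bounds

$$\|F-\Pi_i[\alpha,\lambda]F\|\le w\lambda^{-k/\alpha}\|\partial_i^kF\|\quad(k\le\alpha+1),\qquad \|\Pi_i[\alpha,\lambda]\delta_{z_i}\|^2\le w\lambda^{1/\alpha}. \tag{4.10}$$

For a product of projections in different variables, the approximation errors add.

**Lemma 1.** *Let $\mathcal K$ use the true $\alpha_i$, and let $\lambda\to\infty$. Then $\mathcal K$ has norm at most 2 on $L_2(R)$. Uniformly in $z\in R$, $x\in[0,1]^\tau$ and $F\in L_2[0,1]$,*

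$$\|\mathcal Kh-h\|\le\lambda^{-1}(Q^{1/2}+\eta_K+o(1)), \tag{4.11}$$

$$\|\mathcal K\delta_z\|^2\le\lambda^{\gamma_0}\big[\Omega_0+o(1)+wK^{\gamma_0}I(z\in R_K)\big], \tag{4.12}$$

$$\|\mathcal K(F\otimes\delta_x)\|\le\lambda^{\gamma_1/2}\big[(\Omega_1^{1/2}+o(1))\|F\|+wK^{\gamma_1/2}\|F\,I((\cdot,x)\in R_K)\|\big]. \tag{4.13}$$

*If $F$ is a function of $t$ and of $x_i$, $i\in\mathcal A$, and $\delta$ is a unit mass in the other predictors, then*

$$\|\mathcal K(F\otimes\delta)\|^2\le w_K\|F\|^2\prod_{i\ge1,\ i\notin\mathcal A}\lambda^{1/\alpha_i}. \tag{4.14}$$

**Proof.** Each of the two parts of $\mathcal K$ is a contraction. Since $\|u\|\to0$, interpolation gives $\|\partial_i^ku\|\to0$ for $k<\alpha_i$. By the Leibniz rule, both $\chi u$ and $(1-\chi)u$ satisfy the Sobolev bound in (2.1) with $Q+o(1)$.

The function $\chi u$ is compactly supported, so $\sum a_{\mathbf k}^2\langle\chi u,\varphi_{\mathbf k}\rangle^2\le Q+o(1)$. As $1-\ell_{\mathbf k}\le a_{\mathbf k}/\lambda$, its bias is at most $(Q^{1/2}+o(1))/\lambda$. The bias of $\chi h_0$ is $o(1/\lambda)$, because $\ell_{\mathbf k}=1$ for $a_{\mathbf k}\le\lambda^{1/2}$. By (4.10), the biases of $(1-\chi)u$ and $(1-\chi)h_0$ are at most $w/(K\lambda)$ and $o(1/\lambda)$. This proves (4.11).

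For the one-dimensional cosine basis, the partial sums of $\varphi_k^2-1$ are bounded on compact subsets of $(0,1)$. The weights are monotone in each index. Abel summation in one index at a time therefore gives, uniformly on the support of $\chi$,

$$\sum_{\mathbf k}\ell_{\mathbf k}^2\varphi_{\mathbf k}^2=(\Omega_0+o(1))\lambda^{\gamma_0},\qquad \sum_{\mathbf k:\,k_0=0}\ell_{\mathbf k}^2\varphi_{\mathbf k}^2=(\Omega_1+o(1))\lambda^{\gamma_1}.$$

The first relation and (4.10) give (4.12). For (4.13), bound each weight by its value at $k_0=0$, apply Bessel's inequality in $t$, and use the second relation and (4.10). For (4.14), apply Bessel's inequality in all the variables of $F$, count the remaining frequencies, and use (4.10) again. $\square$

**One update.** Condition on the current $(\tilde h,\tilde H)$, and let the current group have size $n'$. The mean of (2.5) has density $h+b$, where

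$$b=(\tilde h-h)(1-p/\tilde p)+\tilde h\,\tilde p^{-1}e^{-\tilde H}(\mathrm{Id}-\Pi^g)\big[g+g(e^{\tilde H-H}-1)\big].$$

We consider two candidates: the one with all trial $\beta_i$ equal to zero, and the one with the true $\beta_i$. The derivatives $\partial_i^{\beta_i}g$ are bounded by (2.1). So for every $t$, with norms taken in $x$,

$$\|b(t,\cdot)\|\le o(1)\|(\tilde h-h)(t|\cdot)\|+w\,I(\mathcal A\ne\emptyset)\big[\|(\tilde H-H)(t|\cdot)\|+1/\lambda'\big]. \tag{4.15}$$

Since $|R_K|\le we^{-K}$, relation (4.12) gives

$$\mathbb E\|\mathcal K(N_l/\tilde p)\|^2\le\lambda^{\gamma_0}(\Omega_0d_0+\eta_K+o(1)). \tag{4.16}$$

Truncation does not increase the errors. Let $\varepsilon_j$ be the root mean integrated squared error of $\tilde h$ after group $j$, with $\varepsilon_{q+1}$ the initial error. Note that $n/n'\le w_K(j+1)^2$ for every group, and $n/n'\le1+\eta_K+o(1)$ for group 0.

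**The candidate for Theorem 2.** Take the true $\alpha_i$, all trial $\beta_i=0$, and $\lambda\sim\lambda_n$. Then $\Pi^g$ is the identity and $\tilde H$ cancels from (2.5). By (4.9) and (4.13),

$$\mathbb E\|\mathcal K(\tilde hZ_l/\tilde p)\|^2\le\lambda^{\gamma_1}\Big[w+\frac nm\big(\Omega_1d_1+\eta_K+o(1)+w\|\tilde h-h\|\big)\Big].$$

The inner product of $\mathcal K(N_l/\tilde p)$ and $\mathcal K(\tilde hZ_l/\tilde p)$ vanishes unless $\Delta_l=1$. In that case $U_l=1$, and the inner product is $O(\lambda^{(\gamma_0+\gamma_1)/2})=o(\lambda^{\gamma_0})$. So the conditional integrated variance of $\mathcal KY$ is at most

$$\frac n{n'}\big(1+\eta_K+o(1)+w\|\tilde h-h\|\big)\Big[\frac{\Omega_0d_0\lambda^{\gamma_0}}n+\frac{\Omega_1d_1\lambda^{\gamma_1}}m\Big]. \tag{4.17}$$

The square bracket is $O(\lambda^{-2})$. With (4.11) and (4.15) we obtain

$$\varepsilon_j\le o(1)\,\varepsilon_{j+1}+w_K(j+1)/\lambda.$$

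We have $2^{-q}=o(m^{-1/2})$ and $\lambda\le wm^{1/2}$. Iteration therefore gives $\varepsilon_1\le w_K/\lambda$. Hence $\mathbb E\|b\|^2=o(\lambda^{-2})$ in the last update, and (4.11) and (4.17) yield

$$\varepsilon_0^2\le(1+\eta_K+o(1))M_n(m). \tag{4.18}$$

**The candidate for Theorem 3.** Take the true $\alpha_i$ and $\beta_i$. Round down to the grid the values

$$\lambda'=\min(n^{1/(2+\gamma_1)},\,m^{1/(2+\gamma_*)}),\qquad \lambda=\min(\lambda_n^*,\lambda').$$

The measure $\tilde h\tilde p^{-1}e^{-\tilde H}\Pi^g(e^{\tilde H}Z_l)$ has the form $F\otimes\delta$ of (4.14). By (4.9) and (4.10),

$$\mathbb E\|F\|^2\le w\frac nm\prod_{i\in\mathcal A}(\lambda')^{1/\beta_i}.$$

Since $\lambda\le\lambda'$, the corresponding part of $\mathcal KY$ has integrated variance at most

$$w_K\frac n{n'}\frac{(\lambda')^{\gamma_*}}m\le w_K\frac n{n'}(\lambda')^{-2}. \tag{4.19}$$

In the same way, (4.10) shows that for every $t$ the integrated variance of $\Pi^HY([0,t],\cdot)$ is at most

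$$w\frac n{n'}\Big[\frac{(\lambda')^{\gamma_1}}n+\frac{(\lambda')^{\gamma_*}}m\Big]\le w\frac n{n'}(\lambda')^{-2}.$$

Its bias has norm at most $w/\lambda'+\int_0^t\|b(t',\cdot)\|dt'$.

The feedback of $\tilde H$ in (4.15) is not small, but it acts through a time integral. For $\sigma>0$, Young's inequality gives
$$\Big\|e^{-\sigma t}\int_0^tF\Big\|\le\sigma^{-1}\|e^{-\sigma t}F\|.$$
Let $\varepsilon_j':=[\mathbb E\|e^{-\sigma t}(\tilde H-H)\|^2]^{1/2}$ after group $j$. For a large fixed $\sigma$ and some constant $w'$, the preceding bounds give

$$\varepsilon_j'\le\varepsilon'_{j+1}/4+o(1)\,\varepsilon_{j+1}+w_K(j+1)/\lambda',$$

$$\varepsilon_j\le w'\varepsilon'_{j+1}+o(1)\,\varepsilon_{j+1}+w_K(j+1)/\lambda.$$

Thus $s_j:=\varepsilon_j+4w'\varepsilon_j'$ satisfies $s_j\le s_{j+1}/2+w_K(j+1)/\lambda$. It follows that $\varepsilon_j\le w_K[(j+1)/\lambda+2^{j-q}]$. In particular,

$$\varepsilon_0^2\le w_K\lambda^{-2}\asymp n^{-2/(2+\gamma_0)}+m^{-2/(2+\gamma_*)}. \tag{4.20}$$

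Substituting the bound for $\varepsilon_j$ into the first recursion gives $\varepsilon_1'\le w_K/\lambda'+o(1/\lambda)$.

If $m/m_n^*\to\infty$, then $\lambda\sim\lambda_n^*$ and $\lambda'/\lambda\to\infty$. In the last update, both $\mathbb E\|b\|^2$ and (4.19) are then $o(\lambda^{-2})$. By (4.11) and (4.16),

$$\varepsilon_0^2\le(1+\eta_K+o(1))M_n^*. \tag{4.21}$$

**Selection.** Condition on all candidates. Put $\|F\|_*^2:=\int F^2p/\tilde p=(1+o(1))\|F\|^2$. Let $\mathcal C(F)$ be the validation criterion at $F$ minus its value at $h$. Its mean is $\|F-h\|_*^2$. By (4.9) and boundedness of $F$, its variance is at most $w(q/m)\|F-h\|_*^2$.

Let $\Xi$ be the maximum of $|\mathcal C(F)-\mathbb E\mathcal C(F)|/\|F-h\|_*$ over the candidates, with $0/0:=0$. Their number is polynomial in $q$, so $\mathbb E\Xi^2\le wq^w/m$. For any candidate $F$, the inequality $\mathcal C(\hat h)\le\mathcal C(F)$ gives

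$$\|\hat h-h\|_*^2-\|F-h\|_*^2\le\Xi\,(\|\hat h-h\|_*+\|F-h\|_*).$$

Hence $\|\hat h-h\|_*\le\|F-h\|_*+\Xi$.

The right sides of (4.18), (4.20) and (4.21), in the cases where they are asserted, are at least of order $m^{-2/(2+\gamma_*)}$. This dominates $q^w/m$. So all three bounds hold for $\hat h$ and every fixed $K$. Letting $K\to\infty$ in (4.18) and (4.21) completes the upper bounds in Theorems 2 and 3.

Finally, $\mathcal R_n^*\le\mathcal R_n(n)\le M_n(n)(1+o(1))$, and $M_n(n)\sim M_n^*$ because $\gamma_1<\gamma_0$. With Theorem 1 this gives $\mathcal R_n^*\sim M_n^*$. Theorems 2 and 3 are proved. $\square$

## 5. Examples

**Example 1 (A fixed end of study).** Let $\tau=1$, $\alpha_0=\alpha_1=1$ and $\beta_1=0$. At the anchor let $X$ be uniform, $C\equiv1$ and $h_0\equiv\theta$. Then $d_0=e^\theta-1$ and $d_1=\theta(1-e^{-2\theta})/2$. If $m\sim an^{3/4}$, Theorem 2 gives

$$n^{1/2}\mathcal R_n(m)\to\min_{y>0}\Big\{\frac Q{y^2}+\frac{d_0y^2}{24\pi}+\frac{d_1y}{3\pi a}\Big\}.$$

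For every finite $a>0$ this exceeds the oracle's constant $[Qd_0/(6\pi)]^{1/2}$. Here the censoring time is known, and the entire loss comes from the unknown design density.

**Example 2 (Loss to follow-up).** Add independent exponential censoring with rate $\theta'$ to the anchor of Example 1. Then $\kappa(v)$ is proportional to $e^{2(\theta+\theta')v}-1$. The asymptotically optimal rule (2.4) samples in proportion to an estimate of the square root of this function. It favors subjects who were censored late.

**Example 3 (Complementary smoothness).** Let $\tau=2$, $(\alpha_0,\alpha_1,\alpha_2)=(2,1,4)$ and $(\beta_1,\beta_2)=(4,1)$. The hazard and the nuisance have the same effective smoothness in $x$, since $\sum_{i\ge1}1/\alpha_i=\sum_i1/\beta_i=5/4$. Nevertheless $\gamma_*=1/2$. The threshold is $n^{2/3}$, compared with $n^{13/15}$ when the nuisance has no smoothness.

## 6. Conclusion and possible future research

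Over the local classes (2.1), a statistician can discard the predictors of all but a polynomially small fraction of the censored subjects and still match the oracle. Condition (1.3) is the exact limit of this reduction, and no sequential sampling rule improves on it. For a nuisance rougher than the hazard in every predictor, (2.3) gives the exact asymptotic cost of a smaller budget.

Several questions remain open. If some $\beta_i\ge\alpha_i$ and $m=O(m_n^*)$, we have the rate and a strict loss relative to the oracle, but not the constant. Our results are local around a smooth anchor, and global classes need a separate analysis. Categorical predictors and dimension reduction under a budget are not treated here.

## References

Aurouet, D. and Patilea, V. (2025). Continuously updated estimation of conditional hazard functions. arXiv:2503.08356.

Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **47** 1171–1196.

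Efromovich, S. (2024). Conditional hazard rate estimation for right censored data. *Bernoulli* **30** 2423–2449.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Golubev, G.K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18** 758–778.

Keret, N. and Gorfine, M. (2023). Analyzing big EHR data: optimal Cox regression subsampling procedure with rare events. *J. Amer. Statist. Assoc.* **118** 2262–2275.

Nan, B., Emond, M.J. and Wellner, J.A. (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.* **32** 723–753.

Pinsker, M.S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Probl. Peredachi Inf.* **16** 52–68.

Prentice, R.L. (1986). A case-cohort design for epidemiologic cohort studies and disease prevention trials. *Biometrika* **73** 1–11.

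Robins, J.M., Rotnitzky, A. and Zhao, L.P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

Tao, R., Zeng, D. and Lin, D.Y. (2020). Optimal designs of two-phase studies. *J. Amer. Statist. Assoc.* **115** 1946–1959.
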